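# Sharp Meter Counts for Power System State Estimation With Known Voltage Magnitudes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Exact recovery guarantees for rank-one power system state estimation (PSSE) presuppose that the meters determine the state. This paper finds how many meters that takes when the data are noiseless, all $N$ voltage magnitudes are measured, and every state must be determined whose magnitudes lie in a fixed positive band, with arbitrary angles. We show that further quadratic measurements involving $s_1,\ldots,s_K$ buses can be chosen to do so if and only if $\sum_m(1-2^{1-s_m})\ge N-1$, and that rank-one measurements then suffice. If injections are metered only at buses of degree at most $\Delta$, the least number of meters over all networks is exactly $2N-1+\lceil (N-1)/(2^\Delta-1)\rceil$. Over lossless networks it is exactly $2N-1+\lceil (N-1)/\Delta\rceil$. The fewest lines that permit the minimum of $2N$ meters is $(\frac12+o(1))N\log_2N$ when losses are allowed, and $N(N-1)/2$ when they are not. Finally, every linear conversion to rank-one measurements needs $3N-2$ meters on a triangle-free network, although $2N$ unconverted meters suffice on some such networks.**

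***Index Terms*—Kraft inequality, meter placement, observability, phase retrieval, rank-one measurement.**

## I. Introduction

Grid operators infer the complex bus voltages from magnitudes, flows, and injections reported by the supervisory control and data acquisition (SCADA) system. A network with $N$ buses has $2N-1$ real unknowns. The readings are quadratic in these unknowns, so $2N-1$ meters may determine the state locally and still admit distant solutions.

Wang, Zhu, Giannakis, and Sun [1] related this task to phase retrieval. Assuming that all voltage magnitudes are measured, they convert each flow linearly into an intensity $|\mathbf h^{\mathcal H}\mathbf v|^2$, where $\mathbf h$ has at most two nonzero entries. Their prox-linear solver converges quadratically from a good initial point under a stability condition that forces uniqueness. They leave open how many SCADA measurements uniqueness requires [1, Sec. IV], and suggest that injections can be included through further algebra [1, Sec. III]. Both matters turn out to depend on how many buses each measurement involves.

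### A. Related Work

Classical observability analysis tests the rank of a linearized model [2]. Global recovery is known under angle restrictions [3]. With known magnitudes and paired active and reactive readings, it also holds at any state where the Jacobian has full rank [4]. These results do not count the meters needed to cover all angles at once.

In phase retrieval, $4N-4$ generic intensities determine every vector in $\mathbb C^N$ [5]. Exactly $2N$ are needed to determine almost every vector, with the lower bound proved recently in [6]. The closest lower bound to ours is due to Finkelstein [7], who showed that at least $3N-2$ intensities are needed for all vectors by choosing a point where many measurements are stationary. That point may have zero entries, and the bound fails on a voltage band. Viewing identifiability as an embedding problem [8] gives the floor of $2N$ in our setting, but takes no account of sparsity.

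Our constructions borrow two ideas. One is Gromov's embedding of a torus in codimension one by repeated products and tubes [9, Sec. 3], whose binary recursion we realize with quadratic readings. The other is that a complex power reading becomes a linear equation in $\mathbf v$ once the magnitude is known, as used in [4].

### B. This Paper

We keep the magnitude assumption of [1] and ask for noiseless uniqueness on a whole voltage band. The main tool is an inequality of Kraft type [10], by which a measurement on $s$ buses accounts for at most $1-2^{1-s}$ of an unknown angle. A matching construction shows that no other constraint on the support sizes exists. These yield exact SCADA meter counts, an exponential separation between lossy and lossless networks, and the optimality of the conversion in [1] among linear conversions on triangle-free networks. The lower bounds hold for each given network in the stated class. The matching examples choose the network and its admittances.

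Section II states the problem. Section III treats general and rank-one measurements, and Section IV treats SCADA meters. Examples appear in Section V and conclusions in Section VI.

*Notation:* Boldface denotes vectors and matrices, and calligraphic letters denote sets. The symbols $^{\mathcal T}$, $^{\mathcal H}$, $\overline{(\cdot)}$, and $\odot$ denote transpose, Hermitian transpose, conjugate, and entrywise product. We write $\mathrm{dist}(\mathbf x,\mathbf v):=\min_\phi\|\mathbf x-e^{j\phi}\mathbf v\|_2$.

## II. System Modeling and Problem Formulation

### A. System Modeling

A network is a connected simple graph with buses $\mathcal N=\{0,\ldots,N-1\}$, $N\ge2$, and lines $\mathcal L$. With series admittances $y_{nn'}=y_{n'n}\ne0$ and shunt admittances $y^s_{nn'}$, the flows and injections are

$$P_{nn'}+jQ_{nn'}=(\bar y^s_{nn'}+\bar y_{nn'})|v_n|^2-\bar y_{nn'}v_n\bar v_{n'},\qquad P_n+jQ_n=\sum_{n'}(P_{nn'}+jQ_{nn'}).\tag{1}$$

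The network is *lossless* if every $y_{nn'}$ is purely imaginary. A *meter* reports one of the real numbers $|v_n|^2$, $P_{nn'}$, $Q_{nn'}$, $P_n$, $Q_n$.

### B. Identifying Designs

A *design* consists of all $N$ readings $|v_n|^2$ and $K$ further readings $\mathbf v^{\mathcal H}\mathbf H_m\mathbf v$ with $\mathbf H_m$ Hermitian. It is a *SCADA design* if the readings are distinct meters. Its size and its *excess* are

$$M:=N+K,\qquad k:=M-(2N-1)=K-N+1.$$

Measurement $m$ *involves* a nonempty set $\mathcal S_m$ of buses if $\mathbf H_m$ vanishes outside $\mathcal S_m\times\mathcal S_m$. A flow involves two buses. An injection involves a bus and its neighbors.

Fix $0<v_{\min}<v_{\max}$, and let

$$\mathcal V:=\{\mathbf v\in\mathbb C^N: v_{\min}\le|v_n|\le v_{\max}\ \ \forall n\}.$$

A design is *identifying* if any $\mathbf x,\mathbf v\in\mathcal V$ with equal readings satisfy $\mathrm{dist}(\mathbf x,\mathbf v)=0$.

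Let $\ell(\mathbf x)$ be the mean absolute difference between the $M$ readings at $\mathbf x$ and at the true state $\mathbf v$. For noiseless data, the stability assumption of [1] reads as follows.

*Condition 1 ([1, Condition 1]):* There is $\rho>0$ such that, for all $\mathbf x\in\mathbb C^N$,

$$\ell(\mathbf x)\ge\rho\,\Gamma(\mathbf x,\mathbf v),\qquad \Gamma(\mathbf x,\mathbf v):=\sqrt{(\|\mathbf x\|_2^2+\|\mathbf v\|_2^2)^2-4|\mathbf x^{\mathcal H}\mathbf v|^2}.$$

Since $\Gamma$ vanishes only when $\mathrm{dist}(\mathbf x,\mathbf v)=0$, a design satisfying Condition 1 at every $\mathbf v\in\mathcal V$ is identifying. Our lower bounds therefore limit where the theory of [1] can apply.

## III. Limits of Rank-One Measurements

### A. A Kraft Inequality

For $\boldsymbol\theta\in\mathbb R^N$, let $f_m(\boldsymbol\theta):=\mathbf v^{\mathcal H}\mathbf H_m\mathbf v$ with $v_n=v_{\min}e^{j\theta_n}$. Its gradient always lies in

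$$\mathcal U_m:=\{\mathbf t\in\mathbb R^N:\ \mathrm{supp}(\mathbf t)\subseteq\mathcal S_m,\ \mathbf 1^{\mathcal T}\mathbf t=0\},$$

a space of dimension $|\mathcal S_m|-1$. The first lemma adapts a standard rank criterion from phase retrieval [11].

*Lemma 1:* In an identifying design, the gradients $\nabla f_m(\boldsymbol\theta)$ span $\mathbf 1^\perp$ at every $\boldsymbol\theta$.

*Proof:* Otherwise some nonconstant $\mathbf t$ is orthogonal to all of them. Put $\mathbf x^\pm:=\mathbf v\pm j\tau\,\mathbf t\odot\mathbf v$. These states have equal magnitudes and lie in $\mathcal V$ for small $\tau>0$. Their $m$th readings differ by $2\tau\,\mathbf t^{\mathcal T}\nabla f_m=0$. However, $x_n^+/x_n^-=e^{2j\arctan(\tau t_n)}$ is not constant in $n$. ■

For $\mathcal J\subseteq\{1,\ldots,K\}$ and $m\in\mathcal J$, define

$$\mathcal U(\mathcal J):=\sum_{i\in\mathcal J}\mathcal U_i,\qquad \mathcal U_m(\mathcal J):=\mathcal U_m\cap\,\mathcal U(\mathcal J\setminus\{m\}),\qquad d_m(\mathcal J):=\dim\mathcal U_m(\mathcal J).$$

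*Proposition 1 (Kraft inequality):* In an identifying design, every $\mathcal J$ satisfies

$$\sum_{m\in\mathcal J}2^{-d_m(\mathcal J)}\le k.\tag{2}$$

In particular, $k\ge1$.

*Proof:* Let $\mathcal C(\mathcal J):=\sum_{m\in\mathcal J}\mathcal U_m(\mathcal J)$. The proof has three steps.

*Step 1: A rank bound.* The periodic function $\sum_{m\in\mathcal J}f_m$ has a maximizer. There the gradients indexed by $\mathcal J$ sum to zero, so each lies in its space $\mathcal U_m(\mathcal J)\subseteq\mathcal C(\mathcal J)$. Lemma 1 gives $N-1\le\dim\mathcal C(\mathcal J)+K-|\mathcal J|$, that is,

$$|\mathcal J|-\dim\mathcal C(\mathcal J)\le k.\tag{3}$$

*Step 2: Deleting one measurement.* We have $\mathcal C(\mathcal J)\subseteq\mathcal U(\mathcal J\setminus\{m\})$ for every $m\in\mathcal J$. Hence, if vectors $\mathbf u_m\in\mathcal U_m$ have their sum in $\mathcal C(\mathcal J)$, each $\mathbf u_m$ lies in $\mathcal U_m(\mathcal J)$. Thus $\mathcal U(\mathcal J)/\mathcal C(\mathcal J)$ is the direct sum of the spaces $\mathcal U_m/\mathcal U_m(\mathcal J)$, and

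$$\dim\mathcal C(\mathcal J)=\dim\mathcal U(\mathcal J)-\sum_{m\in\mathcal J}\big(\dim\mathcal U_m-d_m(\mathcal J)\big).$$

Passing to $\mathcal J':=\mathcal J\setminus\{m'\}$ lowers $\dim\mathcal U(\mathcal J)$ by $\dim\mathcal U_{m'}-d_{m'}(\mathcal J)$. Therefore,

$$\dim\mathcal C(\mathcal J)-\dim\mathcal C(\mathcal J')=\sum_{m\in\mathcal J'}\big(d_m(\mathcal J)-d_m(\mathcal J')\big),\tag{4}$$

and every summand is a nonnegative integer.

*Step 3: Deleting in order of weight.* Let $q:=|\mathcal J|$ and $\mathcal J_q:=\mathcal J$. Obtain $\mathcal J_{i-1}$ from $\mathcal J_i$ by deleting an index of smallest weight $2^{-d_m(\mathcal J_i)}$, and call that weight $\beta_i$. Deletions never decrease the surviving weights, so

$$1=\beta_1\ge\cdots\ge\beta_q\ge\beta_{q+1}:=0.$$

Let $\Phi_i:=\sum_{m\in\mathcal J_i}2^{-d_m(\mathcal J_i)}$ and $r_i:=\dim\mathcal C(\mathcal J_i)$. If $d_m$ drops by an integer $u\ge0$ at step $i$, the weight of $m$ grows by at least $(2^u-1)\beta_i\ge u\beta_i$. By (4),

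$$\Phi_{i-1}\ge\Phi_i-\beta_i+\beta_i(r_i-r_{i-1}).$$

Set $g_i:=i-r_i$. Then $\Phi_0=g_0=0$, and $g_i\le k$ by (3). Summation by parts gives

$$\Phi_q\le\sum_{i=1}^q\beta_i(g_i-g_{i-1})=\sum_{i=1}^q(\beta_i-\beta_{i+1})g_i\le k.$$

This is (2). Lemma 1 forces $K\ge1$, and a singleton $\mathcal J$ then gives $k\ge1$. ■

### B. A Forest Construction

Fix $\varphi\in(0,\pi/2]$ and $\epsilon:=v_{\min}/(16v_{\max})$. Arrange buses $1,\ldots,N-1$ in a rooted forest. Each bus has two *slots*, labeled $w=1$ and $w=e^{j\varphi}$, and each slot is vacant or holds one child. Let $D_a$ be the depth of bus $a$, with roots at depth one, and let $D:=\max_aD_a$. Define linear forms in $\mathbf v$ by

$$\lambda_a:=v_0\ \text{ if $a$ is a root},\qquad \lambda_c:=wv_a+\epsilon\lambda_a\ \text{ if $c$ occupies slot $w$ of $a$}.\tag{5}$$

Thus $\lambda_a$ involves bus $0$ and the proper ancestors of $a$, which are $D_a$ buses in all. Put

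$$\xi_a:=\epsilon\lambda_a/v_a,\qquad I_{a,w}:=|wv_a+\epsilon\lambda_a|^2=|v_a|^2|w+\xi_a|^2.\tag{6}$$

The number $I_{a,w}$ is an intensity involving $D_a+1$ buses. If a child $c$ occupies that slot, then

$$I_{a,w}=|v_c|^2|\xi_c|^2/\epsilon^2.\tag{7}$$

So each child supplies one reading to its parent at no cost, and two readings locate $\xi_a$ in the plane. To make this quantitative, let $\mathcal W$ be the wider band $v_{\min}/2\le|v_n|\le2v_{\max}$.

*Lemma 2:* Let $\mathbf F(\mathbf v)$ list all $|v_n|^2$ and, for each bus $a\ne0$, one of the following:

c1) $I_{a,w}$ for every vacant slot $w$ of $a$;

c2) $|v_a|^2\Im(\xi_a)$, provided that slot $1$ of $a$ is occupied;

c3) both $|v_a|^2\Re(\xi_a)$ and $|v_a|^2\Im(\xi_a)$.

There is a constant $C$, depending only on the band and on $\varphi$, such that

$$\mathrm{dist}(\mathbf x,\mathbf v)\le\sqrt N\,C^D\|\mathbf F(\mathbf x)-\mathbf F(\mathbf v)\|_\infty\qquad\forall\,\mathbf x,\mathbf v\in\mathcal W.$$

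The proof is in Appendix A.

### C. Exact Characterization

*Theorem 1:* Let $s_1,\ldots,s_K\ge2$ be integers. An identifying design whose $m$th measurement involves at most $s_m$ buses exists if and only if

$$\sum_{m=1}^K\big(1-2^{1-s_m}\big)\ge N-1.\tag{8}$$

When (8) holds, all measurements can be intensities $|\mathbf h_m^{\mathcal H}\mathbf v|^2$ with $\|\mathbf h_m\|_2^2\le3/2$, and Condition 1 then holds at every $\mathbf v\in\mathcal V$ with

$$\rho\ge\frac{C^{-\max_ms_m}}{MN},\tag{9}$$

where $C$ depends only on the band.

The proof is in Appendix B.

*Remark 1 (From $3N-2$ to $2N$):* With a common support size $s$, the least $M$ is

$$2N-1+\left\lceil\frac{N-1}{2^{s-1}-1}\right\rceil.$$

This is $3N-2$ for the two-bus measurements of [1], and about $7N/3$ for $s=3$. It equals $2N$ exactly when $s\ge1+\log_2N$. Determining every state in a band thus takes no more intensities than determining almost every vector [6].

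*Remark 2 (Stability at the minimum):* For $s=1+\lceil\log_2N\rceil$ and $M=2N$, (9) gives $\rho\ge N^{-O(1)}$. By [1, eq. (44)], Condition 2 of [1] holds with $L=3$. Both hypotheses of [1, Th. 1] can therefore be met throughout $\mathcal V$ with $2N$ intensities and polynomial constants. No smaller design meets them.

## IV. Minimum Number of SCADA Meters

SCADA matrices cannot be chosen freely, since they must come from a network through (1). With losses this restriction costs nothing. Without losses it costs much more.

*Theorem 2:* Let $\Delta\ge1$ be an integer. Consider all networks on $N$ buses, and all identifying SCADA designs that meter injections only at buses of degree at most $\Delta$. The least number of meters is

$$M=2N-1+\left\lceil\frac{N-1}{2^\Delta-1}\right\rceil.\tag{10}$$

For any prescribed $\gamma>0$, it is attained with passive inductive lines whose resistance-to-reactance ratios lie in $\{0,\gamma\}$. Over lossless networks, the least number is

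$$M=2N-1+\left\lceil\frac{N-1}{\Delta}\right\rceil.\tag{11}$$

The next result removes the degree restriction and counts lines instead. Let $\delta:=2|\mathcal L|/N$ be the average degree.

*Theorem 3:* Every identifying SCADA design has excess

$$k\ge\frac{N\,2^{-\delta}}{520\,\delta^4}.\tag{12}$$

On a lossless network with independence number $\alpha$, it has

$$k\ge\alpha\ge\frac N{\delta+1}.\tag{13}$$

Conversely, for $\Delta\le N$, (10) is attained with $\delta\le\Delta+4$, and (11) with $\delta\le\Delta+1$. The fewest lines in a network admitting an identifying SCADA design with $2N$ meters is $(\frac12+o(1))N\log_2N$. Among lossless networks, it is exactly $N(N-1)/2$.

The proofs are in Appendices C and D. We now return to the conversion of [1].

*Corollary 1:* Suppose that rank-one matrices are formed as real linear combinations of the matrices of a SCADA design, and that they are identifying together with the magnitudes. If the largest clique of the network has $\omega$ buses, then

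$$M\ge2N-1+\left\lceil\frac{N-1}{2^{\omega-1}-1}\right\rceil.$$

On a triangle-free network this gives $M\ge3N-2$, which is attained.

*Proof:* Every such combination has its off-diagonal entries on lines. If it equals $\pm\mathbf h\mathbf h^{\mathcal H}$, the support of $\mathbf h$ is therefore a clique. Select a maximal subfamily that is linearly independent modulo diagonal matrices. It has at most $M-N$ members, and with the magnitudes it determines all the other converted readings. Now apply Theorem 1 with $s_m=\omega$.

For attainment, meter $P_{nn'}$ and $Q_{nn'}$ on a spanning tree. With the magnitudes, these give $v_n\bar v_{n'}$ on each tree line, and [1, Prop. 1] converts them to rank-one form. ■

*Remark 3 (Injections need a nonlinear conversion):* For even $N$, the $2N$-meter network of Appendix C is bipartite. Any identifying linear rank-one reformulation on it thus needs $N-2$ more meters. A rational conversion avoids this cost. In that network the remainder in (15) vanishes, so $\xi_a$ and the intensities (6) are rational functions of $P_a$, $Q_a$, and $|v_a|^2$. The resulting $2N$ intensities satisfy Condition 1 with $\rho\ge N^{-O(1)}$ for fixed $\gamma$, by the argument of Appendix B.

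*Remark 4 (Scope):* The lower bounds use arbitrary angles, and fewer meters can suffice when angles are restricted. The extremal networks have widely spread admittances and an unmetered injection at bus $0$, whose degree may be large. Their stability constants deteriorate as $\gamma\to0$. We make no claim about noise or bad data.

## V. Illustrative Examples

### A. A Four-Bus Ring

Take the ring $0$–$2$–$1$–$3$–$0$ without shunts, and set

$$y_{21}=-j,\qquad y_{31}=-je^{j\varphi},\qquad y_{20}=y_{30}=-j\epsilon,\qquad 0<\varphi<\pi/2.$$

Meter all magnitudes and both injections at buses $2$ and $3$. These eight readings give $|v_1+\epsilon v_0|$ and $|e^{j\varphi}v_1+\epsilon v_0|$. The two distances locate $v_0/v_1$, and the injections then give the remaining angles.

For any lossless choice of admittances, (13) shows that the ring needs at least nine meters. By Corollary 1, a linear rank-one reformulation needs ten.

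### B. The IEEE Benchmarks

The noiseless tests in [1] use magnitudes and active flows on the 14-, 118-, and 300-bus systems, which have 20, 186, and 411 branches. With one flow per branch, the left side of (8) equals $10$, $93$, and $205.5$. The required values are $13$, $117$, and $299$. Condition 1 therefore fails somewhere in $\mathcal V$ for each of these meter sets. This is consistent with the reported recoveries, which use small angles and a flat start.

## VI. Conclusion

When all magnitudes are measured, one inequality decides which support sizes allow noiseless uniqueness on a voltage band. It shows that the conversion of [1] uses the fewest meters possible among linear conversions on triangle-free networks, while injections can lower the count from $3N-2$ to $2N$ on suitable networks. The optimal excess decays exponentially with the degree when losses are allowed, and only inversely when they are not. The exact count for a given network with given admittances remains open.

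## Appendix

### A. Supporting Results

*Proof of Lemma 2:* Induction in (5) gives $v_{\min}/4\le|\lambda_a|\le4v_{\max}$ on $\mathcal W$. Hence

$$2\epsilon^2\le|\xi_a|\le1/2.\tag{14}$$

Let $E:=\|\mathbf F(\mathbf x)-\mathbf F(\mathbf v)\|_\infty$. All constants below depend only on the band and on $\varphi$.

We first move from the leaves to the roots. For $\xi,\xi'$ of modulus at most $1/2$, with midpoint $\mu$,

$$|w+\xi|^2-|w+\xi'|^2=2\Re\big(\overline{(w+\mu)}(\xi-\xi')\big).$$

For $w\in\{1,e^{j\varphi}\}$, these are two real linear equations in $\xi-\xi'$ with bounded coefficients. Their determinant, divided by four, is

$$\Im\big(\overline{(1+\mu)}(e^{j\varphi}+\mu)\big)=\sin\varphi+\Im\big(\bar\mu(e^{j\varphi}-1)\big)\ge\sin\varphi-\sin(\varphi/2)>0.$$

Thus $\xi$ is a Lipschitz function of $(|1+\xi|^2,|e^{j\varphi}+\xi|^2)$. Since $\Re(1+\mu)\ge1/2$, it is also a Lipschitz function of $(|1+\xi|^2,\Im(\xi))$.

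By (6) and (7), in each of c1)–c3), $\xi_a$ is therefore a Lipschitz function of the readings and of the values $\xi_c$ at its children. Induction gives $|\xi_a(\mathbf x)-\xi_a(\mathbf v)|\le C_1^DE$ for all $a$.

We next move from the roots to the leaves. Rotate $\mathbf x$ so that $x_0$ and $v_0$ have the same argument, which changes neither $\mathbf F$ nor any $\xi_a$. Then $|x_0-v_0|\le E/v_{\min}$. By (14), $v_a=\epsilon\lambda_a/\xi_a$ is Lipschitz in $(\lambda_a,\xi_a)$. By (5), $\lambda_c$ is Lipschitz in $(v_a,\lambda_a)$. A second induction gives $|x_a-v_a|\le C^DE$ for all $a$, and the lemma follows. ■

*Lemma 3:* On a lossless network, an identifying SCADA design has at most $k$ reactive power meters. The lines entering their readings form a connected spanning subgraph, and the number of these meters is at least $\alpha$.

*Proof:* By (1), up to an additive constant, each active reading $f_m$ is a linear combination of terms $\sin(\theta_n-\theta_{n'})$ over lines. Each reactive reading is likewise a combination of terms $\cos(\theta_n-\theta_{n'})$. At $\boldsymbol\theta=\mathbf 0$ all reactive gradients vanish. By Lemma 1 there are at least $N-1$ active meters, and hence at most $k$ reactive ones.

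Now let $\mathcal A$ be a nonempty proper set of buses, and take $\boldsymbol\theta=(\pi/2)\mathbf 1_{\mathcal A}$. The sine terms on lines leaving $\mathcal A$ are stationary there, so every active gradient is orthogonal to $\mathbf 1_{\mathcal A}$. By Lemma 1, some reactive reading must contain a line leaving $\mathcal A$. This proves connectivity.

If $\mathcal A$ is also independent, all active gradients vanish on the coordinates in $\mathcal A$. The space $\mathbf 1^\perp$ projects onto $\mathbb R^{\mathcal A}$, so Lemma 1 requires at least $|\mathcal A|$ reactive meters. ■

### B. Proof of Theorem 1

Inequality (8) is equivalent to $\sum_m2^{1-s_m}\le k$. Since $d_m(\mathcal J)\le s_m-1$, necessity follows from (2) with $\mathcal J=\{1,\ldots,K\}$.

For sufficiency, use Kraft's construction [10]. Place consecutive intervals of lengths $2^{1-s_m}$ in $[0,k)$, in nonincreasing order of length. They are disjoint dyadic intervals. They therefore form the $K$ leaves of at most $k$ binary trees, in which leaf $m$ has $s_m-1$ proper ancestors.

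Suppress all nodes with exactly one child. At least $K-k=N-1$ internal nodes remain. While there are more than $N-1$, choose an internal node with two leaf children and replace it by one of them. Discard trees without internal nodes.

Identify the internal nodes with buses $1,\ldots,N-1$, and the leaves with vacant slots. Take $\varphi=\pi/2$. If leaf $m$ is slot $w$ of bus $a$, let measurement $m$ be $I_{a,w}$. It involves $D_a+1\le s_m$ buses, and $\|\mathbf h_m\|_2^2\le1/(1-\epsilon^2)\le3/2$. Let all discarded indices measure $|v_0|^2$. Case c1) of Lemma 2 shows that this design is identifying.

It remains to prove (9). Fix $\mathbf v\in\mathcal V$ and $\mathbf x\in\mathbb C^N$, and let $E:=M\ell(\mathbf x)$. Factoring $\Gamma^2$ as a difference of squares gives

$$\Gamma(\mathbf x,\mathbf v)\le(\|\mathbf x\|_2+\|\mathbf v\|_2)\,\mathrm{dist}(\mathbf x,\mathbf v).$$

If $E\le3v_{\min}^2/4$, the magnitude readings force $\mathbf x\in\mathcal W$, and Lemma 2 gives $\Gamma\le3v_{\max}NC^DE$. Otherwise,

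$$\Gamma\le\|\mathbf x\|_2^2+\|\mathbf v\|_2^2\le2Nv_{\max}^2+E\le\Big(1+\frac{8Nv_{\max}^2}{3v_{\min}^2}\Big)E.$$

Since $D<\max_ms_m$, enlarging $C$ yields (9). ■

### C. Proof of Theorem 2

*Lower bounds.* Every reading involves at most $\Delta+1$ buses. Theorem 1 gives $(N-1+k)2^{-\Delta}\le k$, which is the bound in (10). In a lossless network, each reactive reading contains at most $\Delta$ lines. Lemma 3 then gives $k\Delta\ge N-1$, which is the bound in (11).

*The forests.* For (10), split buses $1,\ldots,N-1$ into $k=\lceil(N-1)/(2^\Delta-1)\rceil$ nonempty groups of size at most $2^\Delta-1$. Arrange each group of size $p$ as a heap: node $i$ has children $2i$ and $2i+1$ whenever these are at most $p$. Put them in slots $1$ and $e^{j\varphi}$, respectively, where $\tan\varphi=\gamma$. Each heap has depth at most $\Delta$. It has at most one bus with a single child, and that child is childless.

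For (11), use $k=\lceil(N-1)/\Delta\rceil$ nonempty groups of size at most $\Delta$. Arrange each as a path through slot $1$.

*The meters.* Meter $P_a$ and $Q_a$ at childless buses, and $P_a$ at buses with one child. Call these buses *metered*. A bus with two children has no injection meter. A tree with $p$ buses receives $2p-(p-1)=p+1$ power meters, so $M=2N-1+k$.

*The lines.* Write $\lambda_a=\sum_b\kappa_{ab}v_b$. Each nonzero $\kappa_{ab}$ is a positive multiple of $1$ or of $e^{j\varphi}$. Join each metered bus $a$ to every $b$ with $\kappa_{ab}\ne0$, using no shunt and

$$y_{ab}:=-j\eta^{D_a}\kappa_{ab},$$

where $\eta\in(0,1]$ is chosen below. These lines are passive and inductive, with resistance-to-reactance ratio $0$ or $\gamma$. For the paths, they are all lossless.

The network is connected, because every childless bus is joined to bus $0$ and to all its ancestors. In a heap, a childless bus has degree $D_a\le\Delta$, and a bus with one child has degree $D_a+1\le\Delta$. Each path forms a clique with bus $0$, so its buses have degree at most $\Delta$.

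*Identifiability.* For a metered bus $a$, let $Y_{aa}$ be the sum of its line admittances. By (1) and (6),

$$\epsilon\,\eta^{-D_a}\big(P_a-jQ_a-Y_{aa}|v_a|^2\big)=j|v_a|^2\xi_a+\eta R_a(\mathbf v).\tag{15}$$

Here $R_a$ comes from the lines to metered descendants of $a$. It is a combination of products $\bar v_av_c$ whose coefficients are bounded uniformly in $\eta$.

Up to the remainder, $P_a$ thus gives $|v_a|^2\Im(\xi_a)$, and $Q_a$ gives $|v_a|^2\Re(\xi_a)$. Buses with two, one, and no children fall under c1), c2), and c3) of Lemma 2, respectively.

Suppose that $\mathbf x,\mathbf v\in\mathcal V$ have equal SCADA readings. Since $R_a$ is invariant under a global phase, (15) gives

$$\|\mathbf F(\mathbf x)-\mathbf F(\mathbf v)\|_\infty\le C'\eta\,\mathrm{dist}(\mathbf x,\mathbf v),$$

with $C'$ independent of $\eta$, $\mathbf x$, and $\mathbf v$. Choose $\eta$ so that $\sqrt NC^DC'\eta<1$. Lemma 2 then forces $\mathrm{dist}(\mathbf x,\mathbf v)=0$.

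Finally, if $N$ is even and there is a single heap, no bus has exactly one child. Every line then joins a metered bus to an unmetered one, and every $R_a$ vanishes, as used in Remark 3. ■

### D. Proof of Theorem 3

*Proof of (12).* Connectivity gives $\delta\ge1$. We may assume $k\le N/(8\delta)$, since otherwise (12) is immediate.

By Theorem 1, there are at most $2k$ flow meters. Hence there are at least $N-1-k$ injection meters, located at no fewer than $(N-1-k)/2$ buses.

Call a bus *high* if its degree exceeds $8\delta^2$, and *low* otherwise. At most $N/(8\delta)$ buses are high. Since $1+k\le2k\le N/(4\delta)$, the set $\mathcal I$ of low buses with an injection meter satisfies

$$|\mathcal I|\ge\frac N2\Big(1-\frac1{2\delta}\Big)\ge\frac N4.\tag{16}$$

Say that two buses of $\mathcal I$ *conflict* if their closed neighborhoods share a low bus. Conflicting buses are adjacent or have a common low neighbor, so each bus conflicts with at most $(8\delta^2)^2$ others. Greedy coloring splits $\mathcal I$ into at most $65\delta^4$ conflict-free classes.

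Let $u_a$ be the number of high neighbors of $a$. For one class, form $\mathcal J$ by taking one injection meter at each of its buses. If $m\in\mathcal J$ is located at $a$, then $\mathcal U_m(\mathcal J)$ is supported on the high neighbors of $a$, so $d_m(\mathcal J)\le u_a$. Summing (2) over the classes gives

$$\sum_{a\in\mathcal I}2^{-u_a}\le65\delta^4k.$$

Each line is counted at most once in $\sum_{a\in\mathcal I}u_a$, so this sum is at most $\delta N/2$. By (16), the mean of $u_a$ is at most $\delta/(1-\frac1{2\delta})\le\delta+1$. Jensen's inequality now yields $65\delta^4k\ge(N/4)2^{-\delta-1}$, which is (12).

*Proof of (13).* The first inequality is Lemma 3. The second is Turán's bound $\alpha\ge N/(\delta+1)$ [12].

*Line counts.* A heap with $p$ buses has at most $p/2+1$ metered buses, each creating at most $\Delta$ lines. Hence $|\mathcal L|\le\Delta(N/2+k)$, and for $\Delta\le N$,

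$$\delta\le\Delta+\frac{2\Delta}{2^\Delta-1}+\frac{2\Delta}N\le\Delta+4.$$

A path with $p\le\Delta$ buses creates $p(p+1)/2$ lines, so the lossless construction has $\delta\le\Delta+1$.

Finally, let $M=2N$, so that $k=1$. Inequality (12) forces $\delta\ge\log_2N-O(\log\log N)$, while $\Delta=\lceil\log_2N\rceil$ in (10) attains $\delta\le\log_2N+5$. In the lossless case, (13) forces $\alpha=1$, so the network is complete. Taking $\Delta=N-1$ in (11) attains this. ■
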